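\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\Sy}{\mathbf S}
\newcommand{\Ort}{\mathbf O}
\newcommand{\X}{\mathbf X}
\newcommand{\dd}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sm}{\tfrac12}
\newcommand{\rsub}{\widehat\partial}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\begin{center}
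{\bf LIMITS OF PARABOLIC REGULARITY\\ FOR COMPOSITIONS OF SPECTRAL FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Mohammadi and Sarabi showed that, under mild assumptions, a convex spectral function inherits parabolic regularity from its symmetric function. We prove that this property, in the sequential form they use, can be destroyed by one linear constraint. This happens at every nonscalar matrix at which some subgradient of the symmetric function distinguishes two equal eigenvalues. Hence the published chain rule for parabolic regularity is false as stated. We also show that recognizing parabolically regular spectrahedra is coNP-hard.
A weaker property, in which an infimum over parabolas need not be attained, survives smooth composition when the symmetric function is finite and polyhedral. We determine its worst-case cost. Parabolas of size $O(\ve^{1-2^d})$ give accuracy $\ve$, and the second subderivative is recovered at the rate $O(t^{2^{-d}})$, where $d$ counts excess eigenvalue multiplicities. Both exponents are attained for every convex weighted sum of eigenvalues with $d\ge1$. For an eigenvalue in the interior of its cluster, even the weaker property can be lost under composition.\par}

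\section{Introduction}

This paper examines how much of the second-order theory of spectral functions remains valid when the matrix argument is constrained or depends on parameters. A function $g$ on the space $\Sy^n$ of real symmetric $n\times n$ matrices is spectral if
\begin{equation}\label{spec}
g=\theta\circ\lm,
\end{equation}
where $\lm(X)$ lists the eigenvalues of $X$ in nonincreasing order and $\theta$ is symmetric, that is, invariant under permutations of coordinates.

Convexity \cite{da}, subdifferential formulas \cite{l96} and twice differentiability \cite{ls} all pass from $\theta$ to $g$. Mohammadi and Sarabi \cite[Theorem~5.8]{src} added parabolic regularity to this list. They assume that $\theta$ is lower semicontinuous (lsc), convex, parabolically epi-differentiable, and locally Lipschitz relative to its domain. Ding, Sarabi and Wang \cite[Theorem~3.4]{dsw} have since transferred twice epi-differentiability without convexity, at regular subgradients and under the same Lipschitz condition.

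In eigenvalue optimization and semidefinite programming, one usually meets a composition
\begin{equation}\label{comp}
f=g\circ F
\end{equation}
with $F$ affine or smooth. Our question is whether the theorem of \cite{src} extends to \eqref{comp}. Parabolic regularity, as defined in \cite{mms,ms,src}, requires the second subderivative to be realized along some parabola. A second formulation requires only that it equal the infimum over all parabolas. We call the latter \emph{weak} parabolic regularity. The two are treated as equivalent in \cite[Definition~13.65]{rw}, \cite[Proposition~3.6]{ms} and \cite[Proposition~5.2]{src}. Moreover, \cite[Theorem~5.4]{ms} states that parabolic regularity of a convex outer function with the above properties is preserved by smooth composition under metric subregularity. The literature thus answers our question affirmatively.

We show that the answer is negative and measure the failure.
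\begin{itemize}
\item Let $\theta$ be lsc and convex, and let $X$ not be a multiple of the identity. If some subgradient of $\theta$ at $\lm(X)$ distinguishes two equal eigenvalues, then the restriction of $g$ to a suitable hyperplane is not parabolically regular at $X$ (Theorem~\ref{main}). For finite polyhedral $\theta$, this is the only obstruction (Corollary~\ref{dich}).
\item It is coNP-hard to decide whether a strictly feasible spectrahedron is parabolically regular at all its points (Theorem~\ref{hard}).
\item For finite polyhedral $\theta$, we bound the size of nearly optimal parabolas and the rate at which the second subderivative is recovered. The bounds are attained for convex weighted sums of eigenvalues (Theorems~\ref{upper} and~\ref{lower}). For $\lm_1$ on $\Sy^n$ with $n\ge3$, the rate is $O(t)$, whereas the worst rate after an affine substitution is exactly $t^{1/2^{n-2}}$.
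\item For each single eigenvalue $\lm_k$, we determine which of the two properties survives all smooth compositions (Theorem~\ref{tri}). When $\lm_{k-1}=\lm_k=\lm_{k+1}$, neither does.
\end{itemize}
Our examples do not contradict the second-subderivative formulas or the optimality conditions in \cite{mms,ms,src}. The transfer theorem of \cite{src} also remains true; see Remark~\ref{repair}.

Several of our tools come from conic optimization. The basic obstruction is the familiar unattained infimum in a $2\times2$ semidefinite program, which we show to be produced by the curvature of the spectral function itself. The upper bounds use facial reduction \cite{bw}, with polyhedral steps not counted, as in \cite{lmt}. The lower bounds adapt the repeated squaring in the examples of Sturm \cite{st} and Khachiyan (see \cite{pt}).

Section~\ref{s2} fixes notation and relates the two notions of regularity. Section~\ref{s3} treats one linear constraint, Section~\ref{s4} establishes the rates, and Section~\ref{s5} deals with individual eigenvalues.

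\section{Notation}\label{s2}

Throughout, $\X$ is a Euclidean space, $\Sy^n$ carries the trace inner product, and $E_{ij}=e_ie_j^\top$. Polyhedral functions are convex. The letters $K$ and $\kappa$ denote positive constants that are independent of $t$ and $\ve$ and may change from line to line.

By orthogonal invariance, we may take the reference matrix to be $X=\Diag(x)$ with $x=\lm(X)$. Let $\mu_1>\dots>\mu_r$ be its distinct eigenvalues. The sets $\al_m=\{i\mid x_i=\mu_m\}$ are its \emph{clusters}, and $X$ is \emph{scalar} if $r=1$. For any partition $\al=(\al_1,\dots,\al_r)$ of $\{1,\dots,n\}$ into intervals, let $\Ort_\al$ be the corresponding group of block diagonal orthogonal matrices, and put
\[
\lm_\al(Z)=\big(\lm(Z_{\al_1\al_1}),\dots,\lm(Z_{\al_r\al_r})\big).
\]
We use the following expansion of Torki \cite{to}; see also \cite[Proposition~2.1]{src}.

\begin{Proposition}[expansion of eigenvalues]\label{torki}
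Let $\al$ be the partition into the clusters of $X$, and let $\Gamma(E)$ be the block diagonal matrix with blocks $2\big(E(\mu_mI-X)^\dagger E\big)_{\al_m\al_m}$. Then, as $E\to0$ in $\Sy^n$,
\[
\lm(X+E)=x+\lm_\al\big(E+\sm\Gamma(E)\big)+O(\|E\|^3).
\]
\end{Proposition}

Here $\dagger$ denotes the Moore--Penrose inverse, so $\Gamma(E)$ depends only on the off-diagonal blocks of $E$. Given distinct indices $i,j$ in one cluster and an index $l$ outside it, we set $u=e_i+e_j$, $\gamma=x_i-x_l$, and
\begin{equation}\label{HC}
H=e_lu^\top+ue_l^\top,\qquad C=\Gamma(H)=\frac2\gamma\big(uu^\top-2E_{ll}\big).
\end{equation}
The diagonal blocks of $H$ vanish, while $C_{ij}=2/\gamma\ne0$.

Let $Y=\Diag(y)$, and let $U_\phi$ be the rotation by the angle $\phi$ in the coordinate plane $(i,j)$. Diagonalizing a $2\times2$ submatrix shows that, for every $Z\in\Sy^n$,
\begin{equation}\label{rot}
\max_\phi\big\la U_\phi YU_\phi^\top-Y,Z\big\ra\ge\frac{|y_i-y_j|}2\Big(\sqrt{(Z_{ii}-Z_{jj})^2+4Z_{ij}^2}-|Z_{ii}-Z_{jj}|\Big).
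\end{equation}

Let $f:\X\to(-\infty,\infty]$ be finite at $\bar\xi$. Its subderivative is
\[
\dd f(\bar\xi)(w)=\liminf_{t\downarrow0,\,w'\to w}\frac{f(\bar\xi+tw')-f(\bar\xi)}t.
\]
We write $v\in\rsub f(\bar\xi)$ if $\dd f(\bar\xi)\ge\la v,\cdot\ra$. For convex $f$, this is the usual subdifferential. Fix such a $v$. A direction $w$ is \emph{critical} if $\dd f(\bar\xi)(w)=\la v,w\ra$. Define
\begin{gather*}
\Delta_t(w)=\frac{f(\bar\xi+tw)-f(\bar\xi)-t\la v,w\ra}{\sm t^2},\\
\dd^2f(\bar\xi,v)(w)=\liminf_{t\downarrow0,\,w'\to w}\Delta_t(w'),\qquad
p_w(z)=\liminf_{t\downarrow0,\,z'\to z}\Delta_t\big(w+\sm tz'\big).
\end{gather*}
The second subderivative $\dd^2f(\bar\xi,v)(w)$ equals $\infty$ unless $w$ is critical. For critical $w$, the number $p_w(z)+\la v,z\ra$ is the parabolic subderivative $\dd^2f(\bar\xi)(w\,|\,z)$. Clearly,
\begin{equation}\label{ineq}
\dd^2f(\bar\xi,v)(w)\le\inf_{z\in\X}p_w(z).
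\end{equation}

\begin{Definition}[two forms of parabolic regularity]
The function $f$ is \emph{parabolically regular} at $\bar\xi$ for $v$ if, whenever $\dd^2f(\bar\xi,v)(w)<\infty$, there are $t_k\downarrow0$ and $w_k=w+O(t_k)$ with $\Delta_{t_k}(w_k)\to\dd^2f(\bar\xi,v)(w)$. It is \emph{weakly parabolically regular} at $\bar\xi$ for $v$ if equality holds in \eqref{ineq} for every critical $w$. When $v$ is not mentioned, the property is required for all $v\in\rsub f(\bar\xi)$. A set has either property if its indicator function does.
\end{Definition}

For convex $f$, the first notion is that of \cite[Definition~5.1]{src}.

\begin{Proposition}[attainment]\label{att}
The function $f$ is parabolically regular at $\bar\xi$ for $v$ if and only if, whenever $\dd^2f(\bar\xi,v)(w)<\infty$, there is $z$ with $p_w(z)=\dd^2f(\bar\xi,v)(w)$.
\end{Proposition}
\begin{proof}
Given $t_k$ and $w_k$ as in the definition, any cluster point $z$ of $2(w_k-w)/t_k$ satisfies $p_w(z)\le\dd^2f(\bar\xi,v)(w)$, and \eqref{ineq} gives equality. Conversely, take $t_k\downarrow0$ and $z_k\to z$ realizing $p_w(z)$, and put $w_k=w+\sm t_kz_k$.
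\end{proof}

A closed convex set $\Omega$ is \emph{$\mathcal C^2$-cone reducible} at $\bar\xi$ if it coincides near $\bar\xi$ with $\Xi^{-1}(Q)$, where $Q$ is a pointed closed convex cone, $\Xi$ is $\mathcal C^2$, $\Xi(\bar\xi)=0$, and $\nabla\Xi(\bar\xi)$ is onto. Polyhedra and the positive semidefinite cone $\Sy^n_+$ have this property at all their points \cite[Examples~3.139 and~3.140]{bs}, and hence so do their products. The next fact is stated in \cite[Theorem~6.2]{mms}. We give a proof that uses no chain rule for parabolic regularity.

\begin{Proposition}[cone reducible sets]\label{red}
If $\Omega$ is $\mathcal C^2$-cone reducible at $\bar\xi$, then it is parabolically regular at $\bar\xi$.
\end{Proposition}
\begin{proof}
Every normal vector is of the form $v=\nabla\Xi(\bar\xi)^*\eta$ with $\eta$ in the polar of $Q$. For bounded $w'$ with $\bar\xi+tw'\in\Omega$, Taylor's formula gives
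\[
\Delta_t(w')=\la\eta,\nabla^2\Xi(\bar\xi)(w',w')\ra-\frac2{t^2}\la\eta,\Xi(\bar\xi+tw')\ra+o(1).
\]
So the second subderivative at $w$ is at least $\la\eta,\nabla^2\Xi(\bar\xi)(w,w)\ra$. If $w$ is critical, the inverse function theorem provides an arc $\xi(t)=\bar\xi+tw+O(t^2)$ with $\Xi(\xi(t))=t\nabla\Xi(\bar\xi)w\in Q\cap\eta^\perp$. This arc realizes the bound.
\end{proof}

\section{Spectral Functions under One Linear Constraint}\label{s3}

We show in this section that fixing or penalizing a single matrix entry can destroy parabolic regularity. No second-order assumption on $\theta$ is needed. We use the convention $\infty\cdot0=0$.

\begin{Theorem}[loss of parabolic regularity]\label{main}
Let $\theta$ in \eqref{spec} be proper, lsc and convex, and let $X=\Diag(x)$ be nonscalar. Assume that $x_i=x_j$ and that $y_i\ne y_j$ for some $y\in\partial\theta(x)$. Then, for every $\rho\in(0,\infty]$, the function
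\[
f(Z)=g(Z)+\rho|Z_{ij}|
\]
is not parabolically regular at $X$. In particular, neither is the restriction of $g$ to the hyperplane $\{Z\mid Z_{ij}=0\}$.
\end{Theorem}
\begin{proof}
By symmetry, we may assume that $y_i>y_j$. Since $X$ is nonscalar, some permutation $x'$ of $x$ has $x'_i>x'_j$. If $y+s(e_i-e_j)\in\partial\theta(x)$, then
\[
0=\theta(x')-\theta(x)\ge\la y,x'-x\ra+s(x'_i-x'_j),
\]
which bounds $s$ from above. Moving $y$ to the last such point, we arrange that
\begin{equation}\label{last}
y\in\partial\theta(x),\qquad y_i>y_j,\qquad y+s(e_i-e_j)\notin\partial\theta(x)\quad\text{for all }s>0.
\end{equation}
Put $Y=\Diag(y)$. The rotations $U_\phi$ commute with $X$, so $U_\phi YU_\phi^\top\in\partial g(X)\subset\partial f(X)$ by \cite{l96}. Choose $l$ with $x_l\ne x_i$, take $H$ and $C$ from \eqref{HC}, and set $c=\la Y,C\ra$. We claim that, at $X$ for $Y$,
\begin{equation}\label{goal}
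p_H(W)>c\quad\text{for all }W\in\Sy^n,\qquad\text{and}\qquad\inf_Wp_H(W)=c.
\end{equation}
By \eqref{ineq} and Proposition~\ref{att}, this proves the theorem.

The skew-symmetric matrix $S=(e_lu^\top-ue_l^\top)/\gamma$ satisfies $SX-XS=H$ and $SH-HS=-C$. Hence, uniformly for bounded $Z$,
\begin{equation}\label{orbit}
e^{tS}\big(X+\sm t^2Z\big)e^{-tS}=X+tH+\sm t^2(Z-C)+O(t^3).
\end{equation}
Consequently, $X+tH+\sm t^2W$ is orthogonally similar to $X+\sm t^2(W+C)+O(t^3)$. Since $\la Y,H\ra=0$ and $H_{ij}=0$, the subgradient inequality yields
\[
p_H(W)\ge c+\max_\phi\big\la U_\phi YU_\phi^\top-Y,W+C\big\ra+\rho|W_{ij}|.
\]
The last two terms are nonnegative. If $W_{ij}\ne0$, the last one is positive. If $W_{ij}=0$, then $(W+C)_{ij}\ne0$, and the maximum is positive by \eqref{rot}. This proves the first half of \eqref{goal}.

For the second half, fix $0<\ve<|\gamma|/4$. By \eqref{last}, there is $h\in\R^n$ with
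\[
0\le\theta(x+h)-\theta(x)-\la y,h\ra<\ve^2(h_i-h_j).
\]
Let $z$ be the positive multiple of $h$ with $z_i-z_j=1/\ve$. Convexity gives
\begin{equation}\label{slope}
\theta(x+\tau z)\le\theta(x)+\tau\big(\la y,z\ra+\ve\big)\quad\text{for all small }\tau>0.
\end{equation}
The matrix $Z_\phi=U_\phi\Diag(z)U_\phi^\top$ satisfies
\[
(Z_\phi)_{ij}=\frac{\sin2\phi}{2\ve},\qquad\la y,z\ra-\la Y,Z_\phi\ra=\frac{(y_i-y_j)\sin^2\phi}{\ve}.
\]
Write the left side of \eqref{orbit} with $Z=Z_\phi$ as $X+tH+\sm t^2W(t,\phi)$. The mapping $W$ is smooth, and $W(0,\phi)=Z_\phi-C$. Choose $\phi_0\in(-\pi/4,\pi/4)$ with $\sin2\phi_0=4\ve/\gamma$. At $(0,\phi_0)$, the entry $W_{ij}$ vanishes and its derivative in $\phi$ does not. The implicit function theorem gives $\phi(t)\to\phi_0$ with $W_{ij}(t,\phi(t))=0$.

Along the resulting arc, the entry $(i,j)$ is zero, so $f$ equals $\theta(x+\sm t^2z)$. By \eqref{slope},
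\[
p_H(Z_{\phi_0}-C)\le\la y,z\ra+\ve-\la Y,Z_{\phi_0}-C\ra=c+\ve+\frac{(y_i-y_j)\sin^2\phi_0}\ve\le c+K\ve.
\]
Letting $\ve\downarrow0$ completes the proof of \eqref{goal}.
\end{proof}

At nonscalar matrices, the theorem applies to $\lm_1+\dots+\lm_k$ whenever $\lm_k=\lm_{k+1}$. It also applies to the nuclear norm and to $\Sy^n_+$ whenever the nullity is at least two. The failure is not caused by a missing constraint qualification. Averaging a relative interior point of $\dom g$ over orthogonal conjugations gives a scalar matrix in the relative interior, and the hyperplane contains all scalar matrices.

In particular, $\lm_1$ on $\Sy^3$ is finite, convex, parabolically epi-differentiable and parabolically regular \cite{src}, but its restriction to a hyperplane is not parabolically regular. This contradicts the conclusion on parabolic regularity in \cite[Theorem~5.4]{ms}. The restriction is weakly parabolically regular by Theorem~\ref{upper} below. So the implication (b)$\Rightarrow$(a) in \cite[Proposition~5.2]{src}, quoted there from \cite[Proposition~3.6]{ms}, fails as well.

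\begin{Example}[a cone of $3\times3$ matrices]\label{three}
Let $\Omega=\{Z\in\Sy^3_+\mid Z_{23}=0\}$, $X=E_{11}$, $Y=-E_{33}$, and $H=E_{12}+E_{21}+E_{13}+E_{31}$. Taking Schur complements shows that $X+t_kH+\sm t_k^2W_k\succeq0$, $t_k\downarrow0$ and $W_k\to W$ imply
\begin{equation}\label{schur}
\begin{pmatrix}W_{22}-2&W_{23}-2\\W_{23}-2&W_{33}-2\end{pmatrix}\succeq0.
\end{equation}
If $p_H(W)<\infty$, then also $W_{23}=0$, and so $p_H(W)=W_{33}>2$. On the other hand,
\begin{equation}\label{arcs}
\begin{pmatrix}1&t&t\\t&(1+1/\ve)t^2&0\\t&0&(1+\ve)t^2\end{pmatrix}\in\Omega\qquad\text{for all }t,\ve>0.
\end{equation}
Hence the second subderivative of the indicator of $\Omega$ in the direction $H$ is at most $2$, and no parabola realizes it.
\end{Example}

\begin{Corollary}[sparse semidefinite cones]
Let $G$ be a graph on $\{1,\dots,n\}$. The cone of all $Z\in\Sy^n_+$ with $Z_{ij}=0$ for distinct nonadjacent $i,j$ is parabolically regular at all its points if and only if every connected component of $G$ is complete.
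\end{Corollary}
\begin{proof}
If all components are complete, the cone is a product of semidefinite cones, and Proposition~\ref{red} applies. Otherwise, after relabeling, $1$ is adjacent to two nonadjacent vertices $2$ and $3$. Pad all matrices in Example~\ref{three} with zeros. Then \eqref{schur} and \eqref{arcs} remain valid and give the same conclusion.
\end{proof}

For general spectrahedra, no efficiently checkable criterion exists unless $\mathrm P=\mathrm{NP}$. The following reduction is modeled on the hardness of degeneracy testing in linear programming \cite{ckm}.

\begin{Theorem}[hardness of recognition]\label{hard}
Given positive integers $a_1,\dots,a_m,b$, let
\[
\Omega=\big\{(Z,q)\in\Sy^3_+\times[0,1]^m\ \big|\ Z_{23}=\la a,q\ra-b\big\}.
\]
Then $\Omega$ is parabolically regular at all its points if and only if $\la a,q\ra=b$ has no solution in $\{0,1\}^m$. Consequently, it is coNP-hard to decide whether the solution set of a strictly feasible rational linear matrix inequality is parabolically regular at all its points.
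\end{Theorem}
\begin{proof}
Suppose there is no solution, and let $(Z,q)\in\Omega$. Take a reduction mapping $\Xi$ for $\Sy^3_+\times[0,1]^m$ at $(Z,q)$. The range of $\nabla\Xi(Z,q)^*$ is the span of the normal cone. Hence the restriction of $\Xi$ to the hyperplane defining $\Omega$ has a surjective derivative unless this span contains $\big(\sm(E_{23}+E_{32}),-a\big)$. That would force $(E_{23}+E_{32})Z=0$ and $q\in\{0,1\}^m$, and thus $\la a,q\ra-b=Z_{23}=0$, which is excluded. So $\Omega$ is $\mathcal C^2$-cone reducible at $(Z,q)$, and Proposition~\ref{red} applies.

Now let $\bar q$ be a solution. In the notation of Example~\ref{three}, consider the point $(X,\bar q)$, the normal vector $(Y,2\bar q-\mathbf 1)$, and the direction $(H,0)$. Using \eqref{arcs} with $q=\bar q$ shows that the second subderivative is at most $2$. If $p_{(H,0)}(W,z)$ is finite, then \eqref{schur} holds, $W_{23}=\la a,z\ra$, and
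\[
p_{(H,0)}(W,z)=W_{33}+\|z\|_1.
\]
A value at most $2$ would force $W_{33}=2$ and $z=0$. Then $W_{23}=0$, contradicting \eqref{schur}. So $\Omega$ is not parabolically regular at $(X,\bar q)$.

Eliminating $Z_{23}$ describes $\Omega$ by a strictly feasible linear matrix inequality. The last assertion follows because \textsc{Subset Sum} is NP-complete.
\end{proof}

If quadratic inner mappings are allowed, the obstruction extends beyond spectral functions.

\begin{Proposition}[necessity of a polyhedral subdifferential]
Let $\psi:\X\to\R$ be convex, and suppose that $\partial\psi(\bar\xi)$ is not a polytope. Then there are $\xi_1,\xi_2\in\X$ such that $f(s,a)=\psi(\bar\xi+a\xi_1+\sm s^2\xi_2)$ is not parabolically regular at the origin of $\R^2$.
\end{Proposition}
\begin{proof}
By a theorem of Klee \cite{kl}, a compact convex set is a polytope if all its linear images in the plane are polytopes. So some planar image $D$ of $\partial\psi(\bar\xi)$ has distinct extreme points $q_k\to q$ such that $(q_k-q)/\|q_k-q\|$ converges to a vector $e$.

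No point $q+\delta e$ with $\delta>0$ belongs to $D$. Indeed, infinitely many $q_k$ lie strictly on one side of the line $q+\R e$. If $q_{k_0}$ is one of them, all sufficiently late ones are interior to the triangle with vertices $q$, $q+\delta e$ and $q_{k_0}$. This triangle therefore cannot lie in $D$.

After a linear change of coordinates, $e=(0,1)$, $q=(v_0,c_0)$, and
\[
D=\big\{(\la\eta,\xi_1\ra,\la\eta,\xi_2\ra)\ \big|\ \eta\in\partial\psi(\bar\xi)\big\}.
\]
For $v=(0,v_0)\in\rsub f(0)$ and $w=(1,0)$, we have
\[
p_w(z)=\max_{(v',c')\in D}\big\{c'+z_2(v'-v_0)\big\}.
\]
The points $q_k$ show that $p_w(z)>c_0$ for every $z$. The minimax theorem gives $\inf p_w=\max\{c'\mid(v_0,c')\in D\}=c_0$. Now apply \eqref{ineq} and Proposition~\ref{att}.
\end{proof}

\begin{Remark}[validity of the transfer theorem]\label{repair}
Both parts of \cite[Theorem~5.8]{src} remain true. The proof of the implication from $\theta$ to $g$ constructs a minimizing parabola, so Proposition~\ref{att} applies. The proof of the converse invokes \cite[Theorem~5.4]{ms}, but this can be avoided. By Schur's majorization theorem, $\theta(\diag Z)\le g(Z)$, with equality for diagonal $Z$. Hence, for $y\in\partial\theta(x)$,
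\[
\dd^2\theta(x,y)(w)=\dd^2g\big(X,\Diag(y)\big)\big(\Diag(w)\big),
\]
and the diagonals of a sequence realizing the right side realize the left side.
\end{Remark}

\section{Sharp Rates for Compositions of Spectral Functions}\label{s4}

We now measure how far a composition can be from parabolic regularity. For $v\in\rsub f(0)$ and a direction $w$ with $\dd^2f(0,v)(w)$ finite, put
\begin{align*}
R(\ve)&=\inf\big\{\|z\|\ \big|\ p_w(z)\le\dd^2f(0,v)(w)+\ve\big\},\\
\mathcal E(t)&=\inf_{w'}\big\{\|w'-w\|+|\Delta_t(w')-\dd^2f(0,v)(w)|\big\}.
\end{align*}
The first quantity is the size of the parabolic term needed for accuracy $\ve$. The second is the error of the best recovery sequence in the definition of twice epi-differentiability. It does not depend on which notion of parabolic regularity one adopts.

Let $\al$ be a partition into intervals, and let $P\subset\R^n$ be a nonempty polytope that is invariant under permutations within each block. Call a block \emph{active} if some $y\in P$ is nonconstant on it, and define the \emph{depth}
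\[
d(\al,P)=\sum_{\al_m\text{ active}}(|\al_m|-1).
\]
Let $\sigma_P$ be the support function of $P$. By Fan's inequality $\la Y,Z\ra\le\la\lm(Y),\lm(Z)\ra$,
\[
\sigma_{\al,P}(Z):=\sigma_P(\lm_\al(Z))=\max\big\{\la U\Diag(y)U^\top,Z\ra\ \big|\ y\in P,\ U\in\Ort_\al\big\}.
\]
This function is finite and sublinear. Let $\mathcal S_d$ be the class of functions $Z\mapsto\sigma_{\al,P}(U^\top ZU)$ with $U$ orthogonal and $d(\al,P)\le d$.

We say that $g$ has a \emph{polyhedral model of depth $d$} at $X$ if
\[
g(X')=g(X)+\sigma_P\big(\lm(X')-\lm(X)\big)\quad\text{for all $X'$ near $X$},
\]
where $\al$ is the cluster partition of $X$, $P$ is as above, and $d=d(\al,P)$. This holds with $P=\partial\theta(x)$ whenever $\theta$ is finite and polyhedral. It also holds for $g=\sum_iy_i\lm_i$ whenever $y$ is nonincreasing on each cluster. In that case $P$ is the convex hull of the permutations of $y$ within clusters.

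Our first step shows that a directional derivative either is locally exact or lowers the depth.

\begin{Lemma}[one reduction step]\label{step}
Let $\sigma\in\mathcal S_d$ and $Z_0\in\Sy^n$, and let $\sigma'=\sigma'(Z_0;\cdot)$ be the directional derivative. Then, for some $K$, one of the following holds.
\begin{itemize}
\item[\rm(a)] $\sigma'\in\mathcal S_d$, and $\sigma(TZ_0+Z)=T\sigma(Z_0)+\sigma'(Z)$ whenever $T>K\|Z\|$.
\item[\rm(b)] $d\ge1$, $\sigma'\in\mathcal S_{d-1}$, and $\sigma(TZ_0+Z)\le T\sigma(Z_0)+\sigma'(Z)+K\|Z\|^2/T$ whenever $T>K\|Z\|$.
\end{itemize}
\end{Lemma}
\begin{proof}
After an orthogonal change of basis, $\sigma=\sigma_{\al,P}$ and the diagonal blocks of $Z_0$ are those of $\Diag(z_0)$, where $z_0=\lm_\al(Z_0)$. Let $P'$ be the face of $P$ on which $\la\cdot,z_0\ra$ is maximal. Since $P$ is a polytope,
\begin{equation}\label{face}
\sigma_P(z_0+h)=\sigma_P(z_0)+\sigma_{P'}(h)\quad\text{for all small }h.
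\end{equation}

Suppose that $z_0$ is constant on every active block. Then $P'$ is invariant under permutations within blocks. Moreover, $\la y,\lm_\al(Z_0+E)\ra=\la y,z_0+\lm_\al(E)\ra$ for all $y\in P$, because active blocks are shifted by scalars and the other blocks enter only through their traces. By \eqref{face}, $\sigma(Z_0+E)=\sigma(Z_0)+\sigma_{\al,P'}(E)$ for small $E$. Taking $E=Z/T$ gives (a).

Otherwise, let $\beta$ be the refinement of $\al$ by the level sets of $z_0$. Then $P'$ is invariant under permutations within the blocks of $\beta$. Each active block of $(\beta,P')$ lies in an active block of $(\al,P)$, and at least one of the latter has been split. Thus $d(\beta,P')\le d-1$. Proposition~\ref{torki}, applied to each block, gives $\lm_\al(Z_0+E)=z_0+\lm_\beta(E)+O(\|E\|^2)$. By \eqref{face},
\[
\sigma(Z_0+E)=\sigma(Z_0)+\sigma_{\beta,P'}(E)+O(\|E\|^2),
\]
which gives (b).
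\end{proof}

\begin{Proposition}[size of approximate minimizers]\label{size}
Let $\sigma\in\mathcal S_d$, $C\in\Sy^n$ and $v\in\X$, and let $A:\X\to\Sy^n$ be linear. Suppose that $\psi(z)=\sigma(C+Az)-\la v,z\ra$ is bounded below. Then there is $K$ such that, for every $\ve\in(0,1)$, some $z$ with $\|z\|\le K\ve^{1-2^d}$ satisfies $\psi(z)\le\inf\psi+\ve$.
\end{Proposition}
\begin{proof}
We use induction on $\dim\partial\sigma(0)$, for all $d$ at once. The sublinear function $\psi_0(z)=\sigma(Az)-\la v,z\ra$ differs from $\psi$ by a bounded function, so $\psi_0\ge0$. Suppose that its zeros form a subspace, as they do when $\dim\partial\sigma(0)=0$. Then $\psi$ is constant along this subspace and coercive on its orthogonal complement. Hence $\psi$ attains its infimum, and the claim holds.

Otherwise, choose $z_0$ with $\psi_0(z_0)=0<\psi_0(-z_0)$, and put $Z_0=Az_0$ and $\sigma'=\sigma'(Z_0;\cdot)$. Since $\sigma(Z_0)+\sigma(-Z_0)>0$, the set $\partial\sigma'(0)=\partial\sigma(Z_0)$ is a proper face of $\partial\sigma(0)$ and has smaller dimension. As $T$ increases from $0$ to $\infty$,
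\[
\psi(z+Tz_0)=\sigma(TZ_0+C+Az)-T\sigma(Z_0)-\la v,z\ra
\]
decreases to $\widetilde\psi(z):=\sigma'(C+Az)-\la v,z\ra$. Therefore $\inf\widetilde\psi=\inf\psi$, and the induction hypothesis applies to $\widetilde\psi$.

In case (a) of Lemma~\ref{step}, take an $\ve$-minimizer $z$ of $\widetilde\psi$ with $\|z\|\le K\ve^{1-2^d}$. Then $\psi(z+Tz_0)=\widetilde\psi(z)$ when $T$ is a sufficiently large constant multiple of $\ve^{1-2^d}$.

In case (b), take an $(\ve/2)$-minimizer with $\|z\|\le K\ve^{1-2^{d-1}}$. Then $\|C+Az\|^2\le K\ve^{2-2^d}$, so the same choice of $T$ gives $\psi(z+Tz_0)\le\widetilde\psi(z)+\ve/2$. In both cases $z+Tz_0$ is the required point.
\end{proof}

For $\sigma=\lm_1$, Proposition~\ref{size} is essentially a dual form of Sturm's error bound \cite{st}. In general, its exponent depends only on the block sizes, however many faces $P$ has. The multiplier formula in the next proof is standard for compositions with sublinear functions \cite{sh}, so the new content of the theorem is the pair of rates.

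\begin{Theorem}[upper bounds]\label{upper}
Let $g$ have a polyhedral model of depth $d$ at $X$. Let $F:\X\to\Sy^n$ be $\mathcal C^2$ with $F(0)=X$, and put $f=g\circ F$. Then $f$ is weakly parabolically regular at $0$. For every $v\in\rsub f(0)$ and every critical $w$, the value $\dd^2f(0,v)(w)$ is finite, and
\[
R(\ve)=O\big(\ve^{1-2^d}\big)\quad\text{as }\ve\downarrow0.
\]
If $F$ is $\mathcal C^3$, then also $\mathcal E(t)=O\big(t^{2^{-d}}\big)$ as $t\downarrow0$.
\end{Theorem}
\begin{proof}
Put $\sigma=\sigma_{\al,P}$, $A=\nabla F(0)$, and $C(w)=\nabla^2F(0)(w,w)+\Gamma(Aw)$. By Proposition~\ref{torki}, we have $\dd f(0)=\sigma\circ A$ and, uniformly for bounded $w'$,
\begin{equation}\label{quot}
\Delta_t(w')=\frac2t\Big[\sigma\big(Aw'+\sm tC(w')\big)-\la v,w'\ra\Big]+o(1).
\end{equation}
The remainder is $O(t)$ if $F$ is $\mathcal C^3$. The set $\Lambda=\{Y\in\partial\sigma(0)\mid A^*Y=v\}$ is nonempty and compact, and it lies in $\partial\sigma(Aw)$ because $w$ is critical. For each $Y\in\Lambda$, \eqref{quot} gives
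\begin{equation}\label{below}
\Delta_t(w')\ge\la Y,C(w')\ra+o(1),
\end{equation}
with the same remainder. It also gives $p_w(z)=\sigma'(Aw;C(w)+Az)-\la v,z\ra$. The minimax theorem, \eqref{ineq} and \eqref{below} now yield
\begin{equation}\label{dual}
\dd^2f(0,v)(w)=\inf_zp_w(z)=\max_{Y\in\Lambda}\la Y,C(w)\ra.
\end{equation}
This proves weak parabolic regularity. Since $\sigma'(Aw;\cdot)\in\mathcal S_d$ by Lemma~\ref{step}, Proposition~\ref{size} gives the bound on $R$.

Let $F$ be $\mathcal C^3$, and put $\ve=t^{2^{-d}}$. Apply Lemma~\ref{step} with $Z_0=Aw$. Choose an $\ve$-minimizer $z$ of $p_w$ with $\|z\|\le K\ve^{1-2^d}$ in case (a) and $\|z\|\le K\ve^{1-2^{d-1}}$ in case (b). For $w'=w+\sm tz$, we have $\|w'-w\|\le K\ve$. With $T=2/t$, formula \eqref{quot} becomes
\[
\Delta_t(w')=\sigma\big(TAw+C(w)+Az\big)-T\sigma(Aw)-\la v,z\ra+O(\ve).
\]
The lemma applies for small $t$ because $t\|z\|\to0$. In case (b), its error term is at most $Kt\ve^{2-2^d}=K\ve^2$. Hence, in both cases,
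\[
\Delta_t(w')\le p_w(z)+K\ve\le\dd^2f(0,v)(w)+K\ve.
\]
The reverse estimate $\Delta_t(w')\ge\dd^2f(0,v)(w)-K\ve$ follows from \eqref{below} with $Y$ optimal in \eqref{dual}.
\end{proof}

\begin{Corollary}[when the chain rule holds]\label{dich}
Let $\theta$ in \eqref{spec} be finite and polyhedral, and let $X$ be nonscalar. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $g\circ F$ is parabolically regular at $0$ for every $\mathcal C^2$ mapping $F$ with $F(0)=X$.
\item[\rm(b)] The restriction of $g$ to every hyperplane through $X$ is parabolically regular at $X$.
\item[\rm(c)] Every $y\in\partial\theta(\lm(X))$ is constant on each cluster of $X$.
\end{itemize}
\end{Corollary}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{main}. Under (c), the depth is zero, so $R$ is bounded by Theorem~\ref{upper}. The continuous function $p_w$ then attains its infimum, and Proposition~\ref{att} gives (a).
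\end{proof}

We now show that neither exponent in Theorem~\ref{upper} can be improved, for any pattern of multiplicities with positive depth.

\begin{Theorem}[lower bounds]\label{lower}
Let $g=\sum_iy_i\lm_i$, where $y$ is nonincreasing on each cluster of $X$. Let $d$ be the sum of $|\al_m|-1$ over the clusters on which $y$ is nonconstant, and assume that $d\ge1$. Then there is a polynomial mapping $F:\R^{1+d}\to\Sy^n$ of degree at most two with $F(0)=X$ such that, for $f=g\circ F$, some $v\in\rsub f(0)$ and some critical $w$,
\[
R(\ve)\ge\kappa\,\ve^{1-2^d}\qquad\text{and}\qquad\mathcal E(t)\ge\kappa\,t^{2^{-d}}
\]
for all small $\ve,t>0$. If $X$ is nonscalar, then $F$ can be chosen affine.
\end{Theorem}
\begin{proof}
In each active cluster, choose consecutive indices $q,q+1$ with $y_q>y_{q+1}$. List all indices of the cluster except $q+1$, each with a partner, as follows. First list those below $q$ in increasing order, with partner $q+1$. Then list those above $q+1$ in decreasing order, with partner $q$. Finally, list $q$ with partner $q+1$. Concatenating the lists gives distinct pairs $\{i_\nu,j_\nu\}$, $\nu=1,\dots,d$, with two properties:
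\begin{itemize}
\item[(i)] $y_{i_\nu}$ is the largest or the smallest value of $y$ on the indices of its cluster outside $\{i_1,\dots,i_{\nu-1}\}$;
\item[(ii)] $y_{j_\nu}\ne y_{i_\nu}$ and $j_\nu\notin\{i_1,\dots,i_\nu\}$.
\end{itemize}
Put $B_0=0$, $B_\nu=E_{i_\nu j_\nu}+E_{j_\nu i_\nu}$, and $Z_\nu=E_{i_\nu i_\nu}+B_{\nu-1}$. If $X$ is nonscalar, take $H$ and $C$ from \eqref{HC} with $(i,j)=(i_d,j_d)$, and define
\[
F(s,a)=X+sH+\sum_{\nu=1}^da_\nu Z_\nu.
\]
If $X$ is scalar, put $C=B_d$ and replace $sH$ by $\sm s^2C$. In the notation of the preceding theorem, $C(s,a)=s^2C$ in both cases. Let $Y=\Diag(y)$, $v=A^*Y$ and $w=(1,0)$. Since $\sigma$ depends only on diagonal blocks, $w$ is critical.

We claim that $\Lambda=\{Y\}$. Any $Y'\in\Lambda$ is a convex combination, with positive weights, of matrices $UYU^\top$ with $U\in\Ort_\al$. We show by induction on $\nu$ that each of these matrices has the eigenvector $e_{i_\nu}$ with eigenvalue $y_{i_\nu}$. If this holds for all earlier indices, then $\la Y',B_{\nu-1}\ra=0$. The equation $\la Y'-Y,Z_\nu\ra=0$ therefore gives $Y'_{i_\nu i_\nu}=y_{i_\nu}$. Consider the principal submatrices on the indices of this cluster outside $\{i_1,\dots,i_{\nu-1}\}$. They all have the same spectrum, of which $y_{i_\nu}$ is an extreme element by (i). Hence all their $(i_\nu,i_\nu)$ entries equal $y_{i_\nu}$, and $e_{i_\nu}$ is an eigenvector. At the end, only one index of each active cluster remains, and the other blocks are scalar. Thus $Y'=Y$.

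By \eqref{dual}, $\dd^2f(0,v)(w)=c:=\la Y,C\ra$. For $z\in\R^d$, set
\[
Z=C+\sum_{\nu=1}^dz_\nu Z_\nu,\qquad G(z)=\sigma(Z)-\la Y,Z\ra.
\]
Then $p_w(z_0,z)=c+G(z)$ for all $z_0\in\R$. Suppose that $G(z)\le\ve<1$. Put $z_{d+1}=C_{i_dj_d}\ne0$ and $M_\nu=\max_{\nu\le k\le d+1}|z_k|$. Then $Z_{i_\nu j_\nu}=z_{\nu+1}$, and (ii) gives $|Z_{i_\nu i_\nu}-Z_{j_\nu j_\nu}|\le KM_\nu$. Inequality \eqref{rot} in the plane $(i_\nu,j_\nu)$ yields
\[
z_{\nu+1}^2\le K\ve\big(|Z_{i_\nu i_\nu}-Z_{j_\nu j_\nu}|+\ve\big)\le K\ve M_\nu.
\]
Since $M_\nu$ is nonincreasing in $\nu$, it follows that $M_{\nu+1}^2\le K\ve M_\nu$ for $\nu=1,\dots,d$. Starting from the positive constant $M_{d+1}$, we obtain $M_1\ge\kappa\ve^{1-2^d}$. For small $\ve$, this exceeds $|z_{d+1}|$. Therefore
\begin{equation}\label{big}
G(z)\le\ve\quad\Longrightarrow\quad\|z\|\ge\kappa\ve^{1-2^d},
\end{equation}
which is the bound on $R$.

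For $w'=(s,a)$ with $\|w'-w\|\le\sm$, formula \eqref{quot} reads
\[
\Delta_t(w')=s^2\big(c+G(z)\big)+O(t),\qquad z=\frac{2a}{ts^2}.
\]
Put $\delta=\|w'-w\|+|\Delta_t(w')-c|+t$. If $\delta$ is below a suitable constant, then $G(z)\le K\delta$ and $\|z\|\le8\delta/t$, so \eqref{big} gives $\delta^{2^d}\ge\kappa t$. Hence $\mathcal E(t)+t\ge\kappa t^{2^{-d}}$ for small $t$. Since $d\ge1$, the term $t$ can be absorbed.
\end{proof}

\begin{Remark}[comparison with the spectral function itself]
Without an inner mapping, there is no loss. Let $g$ have a polyhedral model at $X$, and let $H$ be critical for $Y\in\rsub g(X)$. Write $H=H_0+SX-XS$, where $H_0$ is block diagonal and $S$ is skew-symmetric with zero diagonal blocks. Along the arc
\[
e^{tS}(X+tH_0)e^{-tS}=X+tH+\sm t^2W+O(t^3),
\]
the function $g$ equals $g(X)+t\la Y,H\ra$ for small $t>0$. The diagonal blocks of $W$ are those of $-\Gamma(H)$. The difference quotient is thus $\la Y,\Gamma(H)\ra+O(t)$, and \eqref{dual} shows that $R$ is bounded and $\mathcal E(t)=O(t)$.

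Now take $g=\lm_1$, $n\ge3$, and $F$ affine. At a scalar matrix, $f-f(0)$ is sublinear and $\mathcal E(t)=0$. At a nonscalar matrix, the largest possible depth is $n-2$. So the worst rate over all affine $F$ is exactly $t^{1/2^{n-2}}$.
\end{Remark}

\section{Compositions of Individual Eigenvalue Functions}\label{s5}

The eigenvalues $\lm_k$ with $k>1$ are the motivating examples for the nonconvex extension proposed in \cite{src}. We now determine which form of regularity their compositions retain. Put $\lm_0=\infty$ and $\lm_{n+1}=-\infty$.

\begin{Theorem}[trichotomy for eigenvalues]\label{tri}
Fix $X\in\Sy^n$ and $k\in\{1,\dots,n\}$. Consider all functions $f=\lm_k\circ F$, where $F$ is a $\mathcal C^2$ mapping on a Euclidean space with $F(0)=X$.
\begin{itemize}
\item[\rm(a)] If $\lm_k(X)>\lm_{k+1}(X)$, all of them are parabolically regular at $0$.
\item[\rm(b)] If $\lm_{k-1}(X)>\lm_k(X)=\lm_{k+1}(X)$, all of them are weakly parabolically regular at $0$, but some are not parabolically regular there.
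\item[\rm(c)] If $\lm_{k-1}(X)=\lm_k(X)=\lm_{k+1}(X)$, some of them are not weakly parabolically regular at $0$.
\end{itemize}
\end{Theorem}
\begin{proof}
In case (a), Proposition~\ref{torki} gives
\[
f(\xi)=f(0)+\lm_{\min}\big(L(\xi)+Q(\xi)\big)+o(\|\xi\|^2),
\]
where $L$ is linear and $Q$ is homogeneous quadratic. If $v\in\rsub f(0)$, then $\lm_{\min}(\pm L(\xi))\ge\pm\la v,\xi\ra$, so $L(\xi)=\la v,\xi\ra I$. Thus $\Delta_t$ converges locally uniformly to $2\lm_{\min}(Q(\cdot))$, and constant sequences realize the second subderivative.

In case (b), the vector $y=e_k$ is nonincreasing on each cluster and has positive depth. Theorem~\ref{upper} gives weak parabolic regularity. Theorem~\ref{lower} gives a composition with $R$ unbounded, which is not parabolically regular by Proposition~\ref{att}.

In case (c), let the cluster of $k$ have $m_1\ge1$ indices before $k$ and $m_2\ge1$ after it. Define $F(s,a)$ by adding to this block of $X$ the matrix
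\[
\Diag\big(M(s,a),\ s^2I_{m_1-1},\ 0_{m_2}\big),\qquad M(s,a)=\begin{pmatrix}s^2&a\\a&s\end{pmatrix}.
\]
Since $\lm_1(M)\ge s^2\ge\lm_2(M)$, near the origin we have
\[
f(s,a)=f(0)+\max\big\{\lm_2(M(s,a)),0\big\}.
\]
So $v=0$ is a regular subgradient. Take $w=(1,0)$. The matrix $M(t,t^{3/2})$ is singular and positive semidefinite, and hence $\dd^2f(0,0)(w)=0$. If instead $s=t+O(t^2)$ and $a=O(t^2)$, then $\det M=t^3+O(t^4)$ and $\lm_1(M)=t+O(t^2)$. So $\lm_2(M)=t^2+O(t^3)$, and $p_w(z)=2$ for every $z$.
\end{proof}

The failure in (c) affects optimality conditions, and it occurs for affine mappings too.

\begin{Example}[a false certificate of optimality]
Consider $f(s,a)=\lm_3(F(s,a))$ on $\R^2$, where
\[
F(s,a)=\Diag\big(N(s,2a),-N(s,a)\big)\in\Sy^6,\qquad N(s,a)=\begin{pmatrix}-1&s&0\\s&0&a\\0&a&s\end{pmatrix}.
\]
By Proposition~\ref{torki}, up to an error $O(\|(s,a)\|^3)$, the value $f(s,a)$ is the second largest eigenvalue of $\Diag\big(M(s,2a),-M(s,a)\big)$.

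If $a\ne0$, the linear part of each of the two blocks has a positive eigenvalue. Hence $\dd f(0)(s,a)>0$ for $a\ne0$, while $\dd f(0)(s,0)=0$. So $0\in\rsub f(0)$, and the critical unit directions are $w=(\pm1,0)$. Along any parabola with such a tangent, the four eigenvalues are $\pm t+O(t^2)$ and $\pm t^2+O(t^3)$. Thus $p_w\equiv2$, and the parabolic second-order condition holds strictly in every nonzero critical direction.

Nevertheless, the origin is not a local minimizer. On the curve $a^2=s^3/2$ with $s>0$, the four eigenvalues are, to leading order, $s$, $-s^2/2$, $-s^2$ and $-s$. Hence $f(s,a)=-s^2/2+O(s^3)<f(0)$ there for small $s$.
\end{Example}

\section{Conclusion and Future Research}

Parabolic regularity in its sequential form passes from symmetric functions to spectral functions, but in general not to their restrictions or compositions. For finite polyhedral symmetric functions, the weak form does pass, at a worst-case cost governed by eigenvalue multiplicities. For nonconvex spectral functions, the weak form can fail as well.

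Two questions remain open. Our exponents are exact for the weighted sums in Theorem~\ref{lower}, but other polytopes $P$ may admit better ones, and we do not know a formula for them in terms of the faces of $P$. We also do not know which nonconvex piecewise linear symmetric functions, beyond those treated here, retain weak parabolic regularity under all smooth compositions.

\end{document}
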